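# Rate-Optimal Positioning for Assortment-Only Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic assortment selection with positioning (DAP), an algorithm that ignores position effects is known to incur linear regret when its products are positioned at random. We ask whether the choice of positions alone can repair such an algorithm. Assortments are chosen by the standard upper confidence bound algorithm for the multinomial logit bandit, which learns from uncorrected sales. A separate rule, which knows the position effects but not the preferences, may only arrange the chosen products. We first show that every rule that quickly learns to sort the products incurs $\tilde\Omega(T^{2/3})$ regret over $T$ periods. We then propose floor-and-lock positioning (FLP), which guarantees every product a slowly declining average exposure. With $N$ products of equal revenue, FLP achieves the minimax rate $\tilde O(\sqrt{NT})$, uniformly in the number of positions $K$ and in the position effects. Equal revenues cannot be dispensed with: a single product with a different revenue can force every positioning rule to incur $\Omega(\sqrt{KNT})$ regret.

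**Keywords:** dynamic assortment optimization • position bias • exposure allocation • regret analysis

## 1. Introduction

An online seller decides which products to show and where to show them. Luo et al. (2026) formulate the resulting learning problem, DAP, under a multinomial logit (MNL) model in which a product's attraction is its preference parameter times a position effect. Their TLR-UCB policy corrects sales for position and has $\tilde O(\sqrt{KNT})$ regret. Chen et al. (2026) improve this to the optimal $\tilde O(\sqrt{NT})$. Both policies choose the assortment and the positioning jointly.

Luo et al. (2026, Lemma 1) motivate joint control by showing that, under mild conditions, every *assortment-only* algorithm has linear regret. That result pairs the algorithm with uniformly random positions, so it does not say which of the two components is at fault. The distinction matters when one system selects products and another lays out the page. We therefore ask: **can an assortment-only algorithm be made rate optimal by choosing only the positions?**

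We study this question for A-UCB, the algorithm of Agrawal et al. (2019) that Luo et al. use as an assortment-only benchmark. Positions now play two roles. They generate revenue, and they determine what A-UCB believes. A product that was once placed prominently retains an inflated sales average, which can be corrected only by offering that product again.

Our answer has three parts.

- Learning the right order and then using it gives $\tilde\Omega(T^{2/3})$ regret, even with three products and equal revenues (Theorem 1).
- With equal revenues, as when the seller maximizes purchases or clicks, A-UCB combined with FLP has $O(\sqrt{NT}\log^4(NT))$ regret with a universal constant (Theorem 2). Control of the assortment is then worth at most logarithmic factors in the worst case.
- With unequal revenues, no rule can guarantee regret of smaller order than $\sqrt{KNT}$ (Theorem 3). Joint control is then better by a factor of at least $\sqrt K$, up to logarithms.

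Three ideas lead to the upper bound.

1. **A floor on average exposure.** Uncorrected sales compare two products fairly when their average position effects agree. FLP steers all products still in doubt toward one common average.
2. **Doubling against quadrupling.** In each stage the floor moves halfway to its target. This at most doubles the number of offers attributable to a product's past, while the stage length quadruples.
3. **Locking without control of the assortment.** FLP promotes a product permanently only after certifying that A-UCB will never drop it.

### 1.1. Related Work

Our question connects two lines of research.

**1.1.1. Dynamic Assortment Selection and Position Bias.** Agrawal et al. (2019) prove $\tilde O(\sqrt{NT})$ regret without position effects, and Chen and Wang (2018) prove a matching lower bound. We borrow the epoch analysis of the former and the averaging argument of the latter. Abeliuk et al. (2016) solve the static problem with position effects. Luo et al. (2026) and Chen et al. (2026), the closest works to ours, solve the learning problem under joint control. In our setting the assortment algorithm is given and its estimates remain biased.

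**1.1.2. Interaction with a Given Learner.** Hron et al. (2020) show that exploration can fail in two-stage recommenders, and they repair it by modifying the first stage's statistics. Jun et al. (2018) steer a learner by corrupting rewards, and Zhang et al. (2023) do so with payments. A positioning rule can only redistribute a fixed amount of exposure.

Yang et al. (2021) analyze top-$K$ UCB when an arm's mean is a fixed function of the offered set, under a consistency condition on the optimal arms. Sorting by the true preferences would induce such a function, but a rule that must learn does not. Randomized and cumulative exposure constraints appear in fair ranking (Singh and Joachims 2018, Biega et al. 2018). We use them to control another algorithm's estimates.

## 2. Problem Formulation

There are $N$ products, $K\le N$ positions, and $T\ge2$ periods. Product $i$ has an unknown preference $v_i\in(0,1]$ and a known revenue $r_i\in(0,1]$. The position effects $1\ge\theta_1\ge\dots\ge\theta_K>0$ are known.

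A display is an assortment $S$ with $|S|\le K$ together with an injection $\sigma:S\to[K]$. Its total attraction is $V=\sum_{i\in S}\theta_{\sigma(i)}v_i$. The customer buys $i\in S$ with probability $\theta_{\sigma(i)}v_i/(1+V)$ and buys nothing with probability $1/(1+V)$. Let $R(S,\sigma)$ be the expected revenue and $R^*$ its maximum. The regret $\mathrm{Reg}(T)$ is the expected sum of $R^*-R(S,\sigma)$ over the $T$ periods.

A-UCB works in epochs, each of which repeats one assortment until a customer buys nothing. At the start of an epoch, let $n_i$ be the number of earlier epochs that offered $i$, and let $X_i$ be its total sales. The index of $i$ is

$$U_i=\frac{X_i+\sqrt{\Lambda X_i}+\Lambda}{n_i},\qquad \Lambda=48\log(NT),$$

with $U_i=1$ if $n_i=0$. In epoch $\ell$, A-UCB offers

$$S_\ell\in\arg\max_{|S|\le K}\frac{\sum_{i\in S}r_iU_i}{1+\sum_{i\in S}U_i}.$$

This is the fixed-horizon form of the algorithm of Agrawal et al. (2019), whose logarithm grows with the epoch number. Our upper bound relies on this form, in which the index of an unoffered product does not move.

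**Definition 1.** A *positioning rule* observes the history and $S_\ell$, and chooses a possibly random injection $\sigma_\ell:S_\ell\to[K]$ for the epoch. It cannot change the assortment or the sales that A-UCB observes.

The *exposure* $e_i$ of an offered product is the mean of $\theta_{\sigma_\ell(i)}$ over the rule's randomization in that epoch. Let $E_i$ be its total exposure in earlier epochs. For the analysis we let the process continue for $T$ complete epochs, which cover the horizon. The following lemma shows that A-UCB estimates preference times average exposure.

**Lemma 1.** *Under any positioning rule, with probability at least $1-2(NT)^{-2}$, the following hold for all $i$ after each of the first $T$ epochs:*

$$\big|\sqrt{X_i}-\sqrt{v_iE_i}\big|\le\sqrt\Lambda,\qquad v_iE_i\le n_iU_i\le\big(\sqrt{v_iE_i}+2\sqrt\Lambda\big)^2. \tag{1}$$

*The same is true if $E_i$ is defined as the sum of the realized position effects.*

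We denote this event by $\mathcal G$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants. All proofs are in the Appendix.

### 2.1. Suboptimal Regret for Sorting Rules

The natural candidate is to estimate preferences with a correction for position and to place better products higher.

**Definition 2.** A rule is *$A$-sorting* if the following holds for every $v$ and every pair with $v_i<v_j$. Among the epochs that begin within the horizon, the expected number that offer both products and place $i$ above $j$ is at most $A/(v_j-v_i)^2$.

**Remark 1.** Suppose a rule sorts by scores that, with probability $1-1/T$, always lie within $\sqrt{A'/n_i}$ of $v_i$. Misplacing a pair with gap $d$ then requires $\min\{n_i,n_j\}\le4A'/d^2$, and it increases both counts. Such a rule is therefore $(4A'+2)$-sorting. When $\theta_K\ge1/2$, Lemma 1 gives $A'=O(\Lambda)$ for the corrected estimate $X_i/E_i$ and the corrected index $n_iU_i/E_i$, each capped at one.

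**Theorem 1.** *Let $N=3$, $K=2$, $\theta=(1,1/2)$, and $r_1=r_2=r_3=1$. There are universal constants $c,T_0>0$ with the following property. If $T\ge T_0$ and $1\le A\le T^{1/4}$, then A-UCB with any $A$-sorting rule has $\mathrm{Reg}(T)\ge c\,T^{2/3}/A^2$ for some $v$.*

The intuition is as follows. A product that is worse by $\Delta$ may hold the top position for about $\Delta^{-2}$ epochs before this can be detected. After its demotion, about $\Delta^{-3}$ further offers are needed to dilute those sales, and each costs about $\Delta$. A better rule keeps the weak product out by giving its competitor some extra exposure.

## 3. Proposed Policy

In this section all revenues equal one, so A-UCB offers $K$ products with the largest indices. We first outline FLP and then explain why its exposures can be implemented.

### 3.1. FLP: Algorithm Outline

Let $b(u)$ be the mean of the $u$ smallest position effects. For $|S|=K$, let $\mathcal P(S)$ be the convex hull of the vectors $(\theta_{\sigma(i)})_{i\in S}$. This is the set of attainable exposure vectors.

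**Algorithm 1 (FLP)**

1. **Input:** $\theta,N,T$. Set $P=\lfloor\log_4T\rfloor+2$ and $\epsilon=10\sqrt{2P\Lambda NK}$.
2. **Initialization:** locked set $L_0=\emptyset$, floor $f_{-1}=b(K)$, and level $y=y_{-1}=\infty$.
3. **For** stages $p=0,1,2,\dots$ **do** lines 4–12.
4. Set $\beta_p=b(K-|L_p|)$ and $f_p=(f_{p-1}+\beta_p)/2$.
5. **Repeat** lines 6–10, once per epoch.
6. Receive $S$. Lower $y$, if necessary, to the largest value satisfying $\sum_{j\in S}(y\sqrt{f_p}-\sqrt{U_j})_+\le2^{-p}\epsilon$.
7. Say that the epoch *counts* if this sum is positive.
8. For $j\in S\setminus L_p$, set $e_j=\max\{\beta_p,\ f_p(n_j+1)-E_j\}$.
9. Choose $(e_i)_{i\in L_p}$ to maximize $\sum_{i\in L_p}e_i\,n_iU_i/E_i$, subject to $e\in\mathcal P(S)$ and $e_i\ge f_{p-1}$ for $i\in L_p$.
10. Draw a positioning with exposure vector $e$.
11. **Until** $4^p$ epochs of this stage have counted.
12. Set $y_p=y$ and $w_p=2^{-p}\sqrt{\Lambda/f_p}$, and let
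$$L_{p+1}=L_p\cup\big\{i:\ E_i\ge4^pf_p,\ \sqrt{X_i/E_i}>y_{p-1}+2w_p\big\}.$$

If a step cannot be carried out, FLP uses uniformly random positions from then on. This does not happen on $\mathcal G$.

**3.1.1. Floor (Lines 4 and 8).** If the locked products took the top positions, the others would receive $\beta_p$ on average. FLP gives an unlocked product only this much, unless more is needed to keep its average exposure at $f_p$. Because $\beta_p$ is nonincreasing, induction gives

$$\beta_p\le f_p\le f_{p-1}\le2f_p,\qquad f_0=\beta_0=b(K). \tag{2}$$

**3.1.2. Level and Counting (Lines 6, 7, and 11).** The level $y$ is a cutoff on the scale of $\sqrt{v_i}$. It is kept low enough that treating all products below it alike is cheap. An epoch counts only when some offered index is below $f_py^2$. Thus a stage cannot end before A-UCB has adjusted to the new floor.

**3.1.3. Locking (Lines 9 and 12).** Products clearly above the level are locked. They share the remaining exposure optimistically, subject to the previous stage's floor. Line 9 is a linear program over doubly stochastic matrices, and line 10 uses a Birkhoff decomposition.

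### 3.2. FLP: Key Step of Exposure Allocation

Fix $S\supseteq L_p$. For $q\le p$, let $e^{(q)}$ be the exposure vector that puts $L_q$ on top in decreasing order of $v_i$ and arranges the other products uniformly at random. For $p\ge1$, define

$$\bar e=2^{1-p}e^{(0)}+\sum_{q=1}^{p-1}2^{q-p}e^{(q)}\in\mathcal P(S). \tag{3}$$

These vectors are used only in the analysis.

**Lemma 2.** *Suppose $|L_p|<K$, $L_p\subseteq S$, and $E_j\ge f_pn_j$ for all $j$. Then line 9 is feasible. If $p\ge1$, it has a feasible point $e'$ with $e'_i\ge\bar e_i$ for $i\in L_p$ and $e'_j\le\bar e_j=f_{p-1}$ for $j\in S\setminus L_p$.*

The floor can therefore be financed by occasionally reverting to the arrangement of an earlier stage. The weights in (3) decay geometrically with the age of that stage.

## 4. Theory

We first show that FLP restores the minimax rate under equal revenues. We then show that no rule does so for general revenues.

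### 4.1. Regret Upper Bound

**Assumption 1.** *All revenues equal one.*

**Theorem 2.** *Under Assumption 1, there is a universal constant $C$ such that, for all $K\le N$, $\theta$, and $v$, A-UCB with FLP satisfies*
$$\mathrm{Reg}(T)\le C\sqrt{NT}\log^4(NT).$$

The bound contains neither the factor $\sqrt K$ nor the ratio $\theta_1/\theta_K$ in the guarantee for TLR-UCB. It is optimal up to logarithms even among policies that control the assortment. Indeed, for $K\le N/4$ and $T\ge N$, Chen and Wang (2018) prove an $\Omega(\sqrt{NT})$ lower bound with equal revenues and $\theta\equiv1$. Luo et al. (2026, Theorem 2) give $\Omega(\theta_K\sqrt{NT})$ for DAP with general position effects.

The proof rests on two properties, presented next. Write $s_i=\sqrt{v_i}$ and $g_p=\sqrt{f_p}$. Let $\mathcal T_p$ be the set of stage-$p$ epochs among the first $T$, and let $t_p=|\mathcal T_p|$. We consider only stages with $t_p>0$. There are at most $P$ of them, and each has $2^p\le2\sqrt T$. If the last stage is unfinished, its $y_p$ denotes the level in epoch $T$.

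**4.1.1. Valid Locking.** For $p\ge2$, put $z_p=y_{p-2}+3w_{p-1}$.

**Proposition 1.** *On $\mathcal G$, the following hold.*

*(a) Throughout stage $p$, we have $|L_p|<K$, $L_p\subseteq S_\ell$, $E_j\ge f_pn_j$ for all $j$, and $E_i\ge f_{p-1}n_i$ for $i\in L_p$. In particular, $\sqrt{U_j}\ge g_ps_j$ for all $j$.*

*(b) For $p\ge2$, we have $s_i>y_{p-2}$ for $i\in L_p$, and $s_j\le z_p$ for $j\notin L_p$.*

*(c) For $p\ge4$, we have $s_i>z_p$ for $i\in L_{p-4}$.*

Part (a) says that A-UCB never drops a locked product. By parts (b) and (c), only recently locked products can be worse than an unlocked one. This fact removes the dependence on $\theta_1/\theta_K$.

**4.1.2. Cost of Lowering the Floor.** Call an offer of an unlocked product $j$ in stage $q$ *settled* if $E_j\le f_qn_j+1$ at the start of the epoch. In a settled offer, the product was selected essentially on its merits. The other offers serve to dilute excess exposure.

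**Lemma 3 (Doubling Lemma).** *On $\mathcal G$, at any time in stage $p$, every $j\notin L_p$ satisfies*
$$n_j\le\sum_{q\le p}2^{p-q}a_{j,q},$$
*where $a_{j,q}$ is its number of settled offers so far in stage $q$.*

Define the shortfall $\Phi(S,y)=\sum_{j\in S}(y-s_j)_+$. Let $S^*$ consist of $K$ products with the largest preferences, and put $F(y)=\Phi(S^*,y)=\min_{|S|=K}\Phi(S,y)$.

**Proposition 2.** *On $\mathcal G$, the following hold.*

*(a) $t_p\le2P\,4^p$ for every stage.*

*(b) $g_pF(y_p)\le2P\,2^{-p}\epsilon$ for every completed stage.*

*(c) $g_p\sum_{\ell\in\mathcal T_p}\Phi(S_\ell,y_{p-2})\le33P^2\,2^p\epsilon$ for $p\ge2$.*

Thus waiting for A-UCB lengthens a stage by only a logarithmic factor, and the assortments offered in the meantime are nearly optimal.

### 4.2. Regret Lower Bound

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Suppose $K\ge C$, $N\ge CK$, and $T\ge K^3N$. Then there are position effects in $\{1/2,1\}$ and revenues with $r_1=\dots=r_{N-1}=1$ such that A-UCB with any positioning rule has*
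$$\mathrm{Reg}(T)\ge c\sqrt{KNT}\quad\text{for some }v.$$

The joint policy of Chen et al. (2026) has $\tilde O(\sqrt{NT})$ regret on these instances. The additional loss is therefore caused by leaving the assortment to A-UCB.

The mechanism differs from that of Theorem 1. Before the good products are found, other products must occupy the top positions. Once the good products take over, A-UCB credits both groups with the same positions and overestimates the attainable revenue. It then rejects a popular, lower-priced product that it should offer, and a product that is not offered cannot be helped by positioning.

**Remark 2.** Theorems 2 and 3 settle whether positioning alone can restore the minimax rate for A-UCB: it can with equal revenues, and it cannot in general. We prove no upper bound for unequal revenues, and we do not know whether $\tilde O(\sqrt{KNT})$ is attainable there. FLP requires known position effects, and its constants are chosen for the proof rather than for practice.

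## Appendix. Proofs

### A.1. Proof of Lemma 1

Given the display, the sales $x$ of an offered product in one epoch are geometric with mean $\mu=\theta_{\sigma(i)}v_i\le1$ (Luo et al. 2026, Lemma 2). For $|\eta|\le1/4$ and $z=\exp(\eta)-1$,

$$\mathbb E\exp(\eta x)=\frac1{1-\mu z}\le1+\mu\Big(z+\frac{z^2}{1-|z|}\Big)\le1+\mu(\eta+2.5\eta^2).$$

The bound is affine in $\mu$, so it can be averaged over the positioning. Let $M=v_iE_i$. Under either definition of $E_i$, the process $\exp\{\eta(X_i-M)-2.5\eta^2M\}$ is a supermartingale.

Put $h=\Lambda/16$. Apply Ville's inequality for each $i$ and each $\eta=\pm1/k$ with $k=4,\dots,T+3$. Except with probability $2NT\exp(-h)=2(NT)^{-2}$, we have $|X_i-M|\le2.5M/k+hk$ for all these $k$ and at all times.

Take $M'=\max\{M,\Lambda\}$ and $k=\lceil\sqrt{M'/h}\rceil$. Then

$$|X_i-M|\le3.5\sqrt{hM'}+h\le\sqrt{\Lambda M'}.$$

Considering $M\ge\Lambda$ and $M<\Lambda$ separately gives $|\sqrt{X_i}-\sqrt M|\le\sqrt\Lambda$. Hence $\sqrt{M'}\le\sqrt{X_i}+\sqrt\Lambda$, and

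$$M\le X_i+\sqrt{\Lambda X_i}+\Lambda\le(\sqrt{X_i}+\sqrt\Lambda)^2\le(\sqrt M+2\sqrt\Lambda)^2.\qquad\blacksquare$$

### A.2. Proof of Lemma 2

Line 8 gives $\beta_p\le e_j\le f_p$. For $p=0$ this is the uniform exposure $b(K)$, which is feasible.

Let $p\ge1$. Every coordinate of $e^{(q)}$ is at least $\beta_q$, with equality outside $L_q$. Unrolling line 4 gives $f_{p-1}=2^{1-p}\beta_0+\sum_{q=1}^{p-1}2^{q-p}\beta_q$. Hence every coordinate of $\bar e$ is at least $f_{p-1}$, with equality outside $L_p$.

Let $\Theta_u=\theta_1+\dots+\theta_u$. By Rado (1952), $e\in\mathcal P(S)$ if and only if $\sum_{j\in D}e_j\le\Theta_{|D|}$ for all $D\subseteq S$, with equality for $D=S$.

Start from $\bar e$ and lower the unlocked coordinates to their values in line 8. Then raise the locked coordinates, one at a time, as far as these inequalities allow. Call the result $e'$. Every locked product now lies in a tight set. Because $D\mapsto\Theta_{|D|}$ is submodular, unions of tight sets are tight (Edmonds 1970). Thus some tight set $D$, possibly empty, contains $L_p$.

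Let $u=K-|D|\le K-|L_p|$. If $u>0$, each coordinate outside $D$ is at least $\beta_p\ge b(u)$, so

$$\sum_{j\in S}e'_j\ge\Theta_{K-u}+u\,b(u)=\Theta_K.$$

If $u=0$, then $S$ itself is tight. In both cases $e'\in\mathcal P(S)$. ∎

### A.3. Proof of Proposition 1

By (1), $E_i\ge4^qf_q$ implies $|\sqrt{X_i/E_i}-s_i|\le w_q$. A product locked at the end of stage $q$ therefore satisfies

$$s_i>y_{q-1}+w_q. \tag{4}$$

The levels are nonincreasing, so (4) gives the first claim in (b). By (2), $w_{q+1}\le w_q/\sqrt2$. A product in $L_{p-4}$ was locked at the end of a stage $q\le p-5$, for which $w_q\ge4w_{p-1}$. This gives (c).

We prove (a) by induction. By (1), $E_j\ge fn_j$ implies $U_j\ge fv_j$ for any $f\le1$. This also holds when $n_j=0$. Line 8 preserves $E_j\ge f_pn_j$ for unlocked products, and Lemma 2 shows that the epoch can be carried out whenever (a) holds at its start. This settles stage 0.

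Let $p\ge1$ and $\tau=f_{p-1}y_{p-1}^2$. The last epoch of stage $p-1$ counted. At its start, some offered product had index below $\tau$, and hence so did all $N-K$ unoffered products. These $N-K+1$ products have $s_j<y_{p-1}$, so (4) excludes them from $L_p$. Thus $|L_p|<K$.

Suppose that all unoffered products in some epoch have indices below $\tau$. These $N-K$ indices are unchanged in the next epoch, so the $N-K$ smallest indices are again below $\tau$. Consequently, every unoffered product in every later epoch has index below $\tau$.

At the start of stage $p$, all products satisfy $E_i\ge f_{p-1}n_i$. A locked product that satisfies this inequality has $U_i\ge f_{p-1}v_i>\tau$. It is therefore offered, and line 9 preserves the inequality. This proves (a).

Finally, suppose $j\notin L_p$ and $s_j>y_{p-2}$. In each counted epoch of stage $p-1$, the index $U_j\ge f_{p-1}v_j$ strictly exceeds some offered index, so $j$ is offered. At the end of that stage, $E_j\ge4^{p-1}f_{p-1}$. Because $j$ was not locked, $s_j\le y_{p-2}+3w_{p-1}=z_p$. ∎

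### A.4. Proof of Lemma 3

Let $m$ denote the integer $\sum_{q\le p}2^{p-q}a_{j,q}$. We show that, while $j$ is unlocked,

$$n_j\le m,\qquad E_j-\beta_pn_j\le(f_p-\beta_p)m. \tag{5}$$

Both inequalities hold initially. There are three kinds of change.

- *A settled offer* raises $n_j$ and $m$ by one. It raises $E_j-\beta_pn_j$ by at most $f_p-\beta_p$.
- *An unsettled offer* starts from $E_j>f_pn_j+1$. Then (5) gives $(f_p-\beta_p)n_j<(f_p-\beta_p)m$, so $n_j+1\le m$. Line 8 gives $e_j=\beta_p$, so $E_j-\beta_pn_j$ is unchanged.
- *A new stage* doubles $m$. By both parts of (5),
$$E_j-\beta_{p+1}n_j\le(f_p-\beta_p)m+(\beta_p-\beta_{p+1})m=(f_{p+1}-\beta_{p+1})\,2m.$$

Each change preserves (5). ∎

### A.5. Proof of Proposition 2

For $\ell\in\mathcal T_q$, let $B_\ell(y)=\sum_{j\in S_\ell}(g_qy-\sqrt{U_j})_+$. The set $S_\ell$ has the $K$ largest indices, and $\sqrt{U_j}\ge g_qs_j$ for all $j$. Hence

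$$B_\ell(y)\le g_qF(y). \tag{6}$$

The value $y_p$ was set in an epoch $\ell$ of some stage $q\le p$, where $B_\ell(y_p)=2^{-q}\epsilon$. Because $g_p\ge2^{(q-p)/2}g_q$, inequality (6) gives

$$g_pF(y_p)\ge2^{-p}\epsilon. \tag{7}$$

In a settled offer of stage $q$ with $n_j\ge1$, (1) gives $\sqrt{U_j}\le g_qs_j+3\sqrt{\Lambda/n_j}$. Thus every settled offer, including a first offer, satisfies

$$g_q(y-s_j)_+\le(g_qy-\sqrt{U_j})_++5\sqrt{\Lambda/(n_j+1)}.$$

By the Cauchy–Schwarz inequality, the last terms sum over stage $q$ to at most $10\sqrt{\Lambda NKt_q}=\epsilon\sqrt{t_q/(2P)}$.

Fix a finite $y\le y_{p-2}$, where $y_{-2}=\infty$. Products in $L_p$ have no shortfall at $y$. Therefore

$$\sum_{\ell\in\mathcal T_p}\Phi(S_\ell,y)\le\sum_{j\notin L_p}n_j(y-s_j)_+,$$

with $n_j$ evaluated at the end of $\mathcal T_p$. Lemma 3 and $g_p\le g_q$ now yield

$$g_p\sum_{\ell\in\mathcal T_p}\Phi(S_\ell,y)\le\sum_{q\le p}2^{p-q}\Big(\frac{g_p}{g_q}\sum_{\ell\in\mathcal T_q}B_\ell(y)+\epsilon\sqrt{\frac{t_q}{2P}}\Big). \tag{8}$$

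Take $y=y_p$, and let $\kappa=\max_qt_q/4^q$. For $\ell\in\mathcal T_q$ with $q\le p$, the quantity $B_\ell(y_p)$ is at most $2^{-q}\epsilon$ if the epoch counts, and is zero otherwise. Hence

$$t_p\,g_pF(y_p)\le P\,2^p\epsilon\big(1+\sqrt{\kappa/(2P)}\big). \tag{9}$$

Combining (7) and (9) and maximizing over $p$ gives $\kappa\le P(1+\sqrt{\kappa/(2P)})$. This forces $\kappa\le2P$, which is (a). Part (b) follows from (9), because a completed stage has $t_p\ge4^p$.

For (c), take $y=y_{p-2}$. Part (b) gives $g_pF(y_{p-2})\le8P\,2^{-p}\epsilon$. By (6) and (a), the right side of (8) is at most

$$\sum_{q\le p}2^{p-q}\big(2P\,4^q\cdot8P\,2^{-p}\epsilon+2^q\epsilon\big)\le33P^2\,2^p\epsilon.\qquad\blacksquare$$

### A.6. Proof of Theorem 2

We may assume $N\le T$, since otherwise $\mathrm{Reg}(T)\le T\le\sqrt{NT}$. Let $V^*$ be the largest total attraction, and let $e_\ell$ be the exposure vector in epoch $\ell$. An epoch with total attraction $V$ has mean length $1+V$ and revenue $V/(1+V)$ per period. Therefore

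$$\mathrm{Reg}(T)\le\mathbb E\sum_{\ell=1}^T\frac{V^*-\langle e_\ell,v\rangle}{1+V^*}. \tag{10}$$

Each term lies in $[0,1]$, so the complement of $\mathcal G$ contributes at most one. We work on $\mathcal G$. Let $e'_\ell$ be the vector from Lemma 2, with $e'_\ell=e_\ell$ in stage 0.

**Step 1: Estimation error.** Optimality in line 9 and (1) give

$$\langle e'_\ell-e_\ell,v\rangle\le\sum_{i\in L_p}e_{\ell,i}\Big(\frac{n_iU_i}{E_i}-v_i\Big)\le4\sum_{i\in L_p}e_{\ell,i}\Big(\sqrt{\frac{\Lambda v_i}{E_i}}+\frac\Lambda{E_i}\Big).$$

A locked product has $E_i\ge\Lambda\ge1$, because (4) gives $1>w_q\ge\sqrt{\Lambda/E_i}$. Let $\bar E_i$ be its final total exposure. Summing over the epochs in which it is locked gives

$$\sum_\ell e_{\ell,i}/\sqrt{E_i}\le3\sqrt{\bar E_i},\qquad\sum_\ell e_{\ell,i}/E_i\le2\log T.$$

Also $\sum_iv_i\bar E_i\le TV^*$. Hence

$$\sum_\ell\langle e'_\ell-e_\ell,v\rangle\le12\sqrt{\Lambda NTV^*}+8N\Lambda\log T. \tag{11}$$

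After division by $1+V^*$, this is within the claimed bound.

**Step 2: Loss of an earlier arrangement.** Fix $\ell\in\mathcal T_p$ with $p\ge4$, and write $S=S_\ell$. For $4\le q\le p$, define

$$\delta_q=\frac{g_q}{\sqrt K}\big[K(z_q-y_{q-2})+\Phi(S,y_{q-2})\big].$$

Uniformly random positioning shows that $f_q\sum_{j\in S}v_j\le b(K)\sum_{j\in S}v_j\le V^*$. Thus $g_q\sum_{j\in S}s_j\le\sqrt{KV^*}$. Since $Ky_{q-2}\le\sum_{j\in S}s_j+\Phi(S,y_{q-2})$, we obtain

$$\sqrt K\,g_qz_q\le\sqrt{V^*}+\delta_q. \tag{12}$$

Let $v_j^+=\max\{v_j,z_q^2\}$. By Proposition 1(b), every product outside $L_q$ has the minimal value $v_j^+=z_q^2$. Every display used by $e^{(q)}$ is therefore optimal for $v^+$, and $V^*\le\langle e^{(q)},v^+\rangle$. It follows that

$$V^*-\langle e^{(q)},v\rangle\le2z_q\sum_{j\in S}e^{(q)}_j\Big[(z_q-y_{q-2})\mathbf 1\{s_j\le z_q\}+(y_{q-2}-s_j)_+\Big].$$

Products with $s_j>z_q$ occupy the first positions, and by Proposition 1(c) there are at least $|L_{q-4}|$ of them. The remaining products thus have total exposure at most $K\beta_{q-4}\le16Kf_q$. Products with $s_j<y_{q-2}$ lie outside $L_q$ and have exposure $\beta_q\le f_q$. Using (12),

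$$V^*-\langle e^{(q)},v\rangle\le32z_qg_q\sqrt K\,\delta_q\le32\delta_q(\sqrt{V^*}+\delta_q).$$

The left side is also at most $V^*$. Considering $\delta_q\le1$ and $\delta_q>1$ separately gives

$$V^*-\langle e^{(q)},v\rangle\le48\delta_q(1+V^*). \tag{13}$$

Passing from $\bar e$ to $e'_\ell$ moves at most $2Kf_p$ units of exposure. They move from products with $s_j\le z_p$ to products with $s_i>y_{p-2}$. The loss is at most

$$4Kf_pz_p(z_p-y_{p-2})\le4\delta_p(\sqrt{V^*}+\delta_p).$$

It is also at most $V^*$, and hence at most $48\delta_p(1+V^*)$. The terms $q\le3$ in (3) have total weight $2^{4-p}$. Together with (13), this gives

$$\frac{V^*-\langle e'_\ell,v\rangle}{1+V^*}\le2^{4-p}+48\sum_{q=4}^p2^{q-p}\delta_q. \tag{14}$$

For $p\le3$, inequality (14) holds trivially with an empty sum.

**Step 3: Summation.** By the definition of $\epsilon$,

$$Kg_q(z_q-y_{q-2})=3Kg_qw_{q-1}\le6K\sqrt\Lambda\,2^{-q}\le2^{-q}\epsilon. \tag{15}$$

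Pair each $j\in S\setminus S^*$ with a distinct $i\in S^*\setminus S$. The product $i$ is unoffered, so $i\notin L_p$ and $s_i\le z_p$. Hence $(y-s_j)_+\le(y-s_i)_++(z_p-s_j)_+$ for every $y$, and

$$\Phi(S,y_{q-2})\le F(y_{q-2})+\Phi(S,z_p)\le F(y_{q-2})+\sqrt K\,\delta_p/g_p.$$

Proposition 2(b), (2), and (15) now give

$$\delta_q\le9P\,2^{-q}\epsilon/\sqrt K+2^{(p-q)/2}\delta_p.$$

The sum in (14) is therefore at most $9P^2\,2^{-p}\epsilon/\sqrt K+4\delta_p$.

By (15) and Proposition 2(a) and (c), the values $\delta_p$ sum over $\mathcal T_p$ to at most $35P^2\,2^p\epsilon/\sqrt K$. Using Proposition 2(a) again, the left side of (14) sums over $\mathcal T_p$ to $O(P^3\,2^p\epsilon/\sqrt K)$. Since $\sum_p2^p\le4\sqrt T$, the total over all stages is $O(P^{7/2}\sqrt{\Lambda NT})$. Combining this with (10) and (11) proves the theorem. ∎

### A.7. Preliminaries for the Lower Bounds

From now on, $E_i$ and $\mathcal G$ refer to realized position effects. Let $H=\lfloor T/300\rfloor$, and let $\mathcal H$ be the event that the first $H$ epochs end within the horizon. Every display below has $V\le2$, so Markov's inequality gives $\mathbb P(\mathcal H)\ge0.99$. Also $\mathbb P(\mathcal G)\ge0.99$. On $\mathcal H$, the sum of the per-period losses is at least $\sum_{\ell\le H}(R^*-R(S_\ell,\sigma_\ell))$.

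Consider one display under two attraction vectors $\mu$ and $\mu'$, with totals $V$ and $V'$. Under $\mu$, an epoch's purchase sequence with counts $x_j$ has probability $\prod_j\mu_j^{x_j}/(1+V)^{1+\sum_jx_j}$. Using $\log x\le x-1$, the Kullback–Leibler divergence for one epoch is

$$\sum_j\mu_j\log\frac{\mu_j}{\mu'_j}+(1+V)\log\frac{1+V'}{1+V}\le\sum_j\frac{(\mu_j-\mu_j')^2}{\mu'_j}. \tag{16}$$

### A.8. Proof of Theorem 1

Set

$$m=\lceil T^{2/3}/A^2\rceil,\quad\Delta=\frac1{30\sqrt m},\quad m_1=\lceil10^6Am\rceil,\quad\Delta_1=\frac1{50\sqrt{m_1}}.$$

For large $T$ we have $\Lambda\le m\le m_1\le H/2$ and $\Delta\asymp AT^{-1/3}$. By (16), the chain rule, and Pinsker's inequality, moving one preference from $1/2$ to $1/2\pm d$ changes the probability of an event in the first $n$ epochs by at most $d\sqrt n$.

**Step 1: Choice of the instance.** Under $v=(1/2,1/2,1/2)$, there is a product that, with probability at least $1/3$, is on top in at least $m/3$ of the first $m$ epochs. Call it product 3. Under $v=(1/2,1/2,1/2-\Delta)$, this event has probability at least $0.3$.

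Under the latter instance, product 3 is on top in at most $2A/\Delta^2=1800Am$ epochs of the horizon in expectation. By Markov's inequality, this number exceeds $m_1/3$ with probability below $0.01$. Otherwise, on $\mathcal H$, one of the other two products is on top in at least $m_1/3$ of the first $m_1$ epochs.

We can therefore label these two products so that the following event has probability at least $0.14$:

- product 3 is on top at least $m/3$ times in the first $m$ epochs, and
- product 1 is on top at least $m_1/3$ times in the first $m_1$ epochs.

Now fix $v=(1/2+\Delta_1,\,1/2,\,1/2-\Delta)$. The event still has probability at least $0.12$. The expected number of misordered epochs in the horizon is at most $3A/\Delta_1^2$. With probability at least $0.99$, there are at most $m_2=300A/\Delta_1^2\asymp A^2m$ of them. These two events, $\mathcal G$, and $\mathcal H$ hold together with probability at least $0.09$. We work on their intersection, within the first $H$ epochs.

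**Step 2: Product 2 is rarely on top.** Let $a_j$ count the earlier epochs with $j$ on top. By (1), for $n_j\ge1$,

$$0\le U_j-\frac{v_j}2\Big(1+\frac{a_j}{n_j}\Big)\le4\sqrt{\frac\Lambda{n_j}}+\frac{4\Lambda}{n_j}. \tag{17}$$

After epoch $m_1$, we have $a_1\ge m_1/3$, $n_1-a_1\le m_2$, and $a_3\le m_2$. In particular, $a_1/n_1\gtrsim1/A$. If $\{2,3\}$ is then offered, $U_3\ge U_1$, and (17) gives

$$1/A\lesssim(m_2+\Lambda)/n_3+\sqrt{\Lambda/n_3}.$$

This forces $n_3\lesssim A^3m$. Hence $\{2,3\}$ is offered $O(A^3m)$ times in all. Product 2 is on top only in these epochs and in misordered ones, so $a_2\lesssim A^3m$.

**Step 3: Product 3 is offered often.** We claim that product 3 is offered $\Omega(m/\Delta)$ times. If it is offered at least $H/4$ times, this holds because $m/\Delta=30m^{3/2}\lesssim T$.

Otherwise, consider the last epoch that offers $\{1,2\}$. At its start, $n_2\ge H/2$, $a_3\ge m/3$, and $U_2\ge U_3$. By (17),

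$$\frac m{n_3}\lesssim\frac{A^3m}T+\sqrt{\frac\Lambda T}+\Delta\lesssim\Delta,$$

which proves the claim.

Every display containing product 3 has $V\le V^*-\Delta/2$. Because $V^*\le1$, it loses at least $\Delta/8$ per period. Therefore $\mathrm{Reg}(T)\gtrsim m\ge T^{2/3}/A^2$. ∎

### A.9. Proof of Theorem 3

Let $k=\lfloor K/2\rfloor$. The first $k$ positions, called *upper*, have effect one, and the rest have effect $1/2$. Put $\Delta=c_1\sqrt{KN/T}\le1/K$, where $c_1\le1$ is a small universal constant.

Draw a uniformly random $k$-subset $G$ of $[N-1]$. Products in $G$ are *good* and have $v_j=(1+\Delta)/K$. The other products in $[N-1]$ are *ordinary* and have $v_j=1/K$. All of these products have revenue one. The best display among them has attraction and revenue

$$V_0=\frac{K+k+2k\Delta}{2K}\le1,\qquad R_0=\frac{V_0}{1+V_0}\le\frac12.$$

Product $N$ has $v_N=1$ and $r_N=R_0+2/K\le3/4$. The revenues do not depend on $G$. Every display has $V\le2$, and $R^*\le r_N$. A-UCB always offers $K$ products, because adding a product of revenue one strictly improves its objective.

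**Step 1: Two sources of loss.** For every display and every number $\lambda$,

$$(1+V)(R-\lambda)=\sum_{j\in S}\theta_{\sigma(j)}v_j(r_j-\lambda)-\lambda. \tag{18}$$

Take the best display without product $N$, and replace its last product by $N$. With $\lambda=R_0$, the right side of (18) rises from zero to at least $1/(2K)$. Hence *every display without product $N$ loses at least $1/(6K)\ge\Delta/6$.*

Next, suppose a display has $d$ ordinary products in upper positions. At least $d$ good products are then in lower positions or absent. Exchanging them with these ordinary products raises the right side of (18), at $\lambda=R^*$, by at least $d(1-R^*)\Delta/(2K)\ge d\Delta/(8K)$. That side is never positive. Hence *such a display loses at least $d\Delta/(24K)$.*

**Step 2: Good products are found late.** Let $m=\lceil8000H/K\rceil$. For large $C$ we have $m\le H/2$ and $m\Delta^2\lesssim c_1^2N$. Let $Y_i$ be the number of offers of $i$ in the first $m$ epochs.

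Condition on a set $G'$ of $k-1$ good products. The remaining good product $i$ is uniform over $N-k$ candidates. Let $\mathbb E_{G'}$ refer to the instance in which only the products in $G'$ are good. By (16) and Pinsker's inequality,

$$\mathbb E_{G'\cup\{i\}}Y_i\le\mathbb E_{G'}Y_i+m\sqrt{\frac{\Delta^2\,\mathbb E_{G'}Y_i}{2K}}.$$

Since $\sum_iY_i\le Km$, the average of the right side over $i$ is at most

$$m\Big(\frac K{N-k}+\sqrt{\frac{m\Delta^2}{2(N-k)}}\Big)\le\frac m{16}$$

for large $C$ and small $c_1$. The expected number of good products with $Y_i>m/2$ is thus at most $k/8$. With probability at least $3/4$, at least $k/2$ good products each miss at least $m/2$ of the first $m$ epochs. We work on the intersection of this event with $\mathcal G$ and $\mathcal H$, which has probability at least $0.73$.

**Step 3: One of the two losses must occur.** If ordinary products fill at least $kH/100$ upper slots during the first $H$ epochs, Step 1 gives a total loss of $\Omega(\Delta H)$. Suppose they fill fewer. We show that product $N$ is not offered in epoch $\ell+1$ whenever $H/2\le\ell<H$.

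After $\ell$ epochs, let $x_j=n_j/\ell$. Let $\alpha_j$ be the fraction of the offers of $j$ that were in upper positions, with $\alpha_j=0$ if $n_j=0$. Then

$$\sum_{j<N}x_j\le K,\qquad\sum_{j<N}x_j\alpha_j\ge k-1.$$

At most $k\ell/50+\ell\le k\ell/20$ upper slots have gone to products outside $G$. Hence at most $k/4$ good products have held an upper position fewer than $0.8\ell$ times. By Step 2, at least $k/4$ good products satisfy both

$$\alpha_j\ge0.8\qquad\text{and}\qquad1-x_j\ge\frac m{2\ell}\ge\frac{4000}K. \tag{19}$$

Suppose that A-UCB offers product $N$ in epoch $\ell+1$. Its optimal objective value is then at most $r_N$, since otherwise deleting $N$ would improve it. Let $S$ consist of $K$ products in $[N-1]$ with the largest values of $\alpha_j$. The objective value of $S$ is also at most $r_N$, so

$$\sum_{j\in S}U_j\le\frac{r_N}{1-r_N}\le V_0+\frac{32}K.$$

Here we used that $r/(1-r)$ has derivative at most $16$ on $[0,3/4]$. On $\mathcal G$ we have $U_j\ge(1+\alpha_j)/(2K)$, and therefore

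$$\sum_{j\in S}\alpha_j\le k+65. \tag{20}$$

In particular, $\gamma=\min_{j\in S}\alpha_j\le0.6$ for large $K$. On the other hand, (19) gives

$$\begin{aligned}\sum_{j\in S}\alpha_j&=K\gamma+\sum_{j<N}(\alpha_j-\gamma)_+\\&\ge\sum_{j<N}x_j\alpha_j+\sum_{j<N}(1-x_j)(\alpha_j-\gamma)_+\\&\ge k-1+\frac{200k}K>k+65,\end{aligned}$$

where the last step uses $k\ge K/3$. This contradicts (20).

Product $N$ is thus absent from at least $H/2-1$ epochs, and Step 1 again gives a total loss of $\Omega(\Delta H)$. The regret averaged over $G$ is therefore $\Omega(\Delta H)=\Omega(\sqrt{KNT})$, and some $G$ attains this bound. ∎
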